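\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\dL}{d\mathcal{L}}
\newcommand{\Env}{\mathcal{E}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\ctrl}{\mathit{ctrl}}
\newcommand{\Ctrl}{\mathbf{Ctrl}}
\newcommand{\Plant}{\mathbf{Plant}}
\newcommand{\Sys}{\mathbf{Sys}}
\newcommand{\FV}{\mathrm{FV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Var}{\mathrm{V}}
\newcommand{\ode}[2]{\{#1\ \&\ #2\}}
\newcommand{\wl}{\mathit{wl}}
\newcommand{\wlm}{\mathit{wlm}}
\newcommand{\fin}{\mathit{fin}}

\title{A Short Proof of a Corrected Composition Theorem for
Computer-Controlled Systems in Differential Dynamic Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Computer-controlled systems pair periodic controllers with continuous plants.
The main theorem of Lunel, Mitsch, Boyer and Talpin states that their contracts
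in differential dynamic logic $\dL$ survive parallel composition. Read
literally, that statement is false. We prove its conclusion after three
corrections to its hypotheses: contracts are inductive and do not mention a
reactivity bound that composition changes, controllability is counted from the
last control action, and non-interference covers evolution domains and clocks.
The original argument already relies on the first two, and counterexamples show
that none of the three can be dropped. The proof runs the plants one after
another instead of simultaneously. A single induction then gives the corrected
forms of all five original composition results, for any number of components and
without differential ghosts.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a \emph{computer-controlled system} (CCS), software periodically measures a
physical plant and acts on it, for example by opening the inlet of a water tank.
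The \emph{reactivity} of a controller bounds the delay between its actions. The
\emph{controllability} of a plant bounds how long it may be left alone. When
systems share a processor the delays grow, and one wants to know that contracts
proved in isolation still hold.

Lunel, Mitsch, Boyer and Talpin~\cite{LMBT} study this question in $\dL$. Their
main result~\cite[Thm.~4]{LMBT} says that the parallel composition of two
non-interfering multi computer-controlled systems (MCCS) with compatible
contracts satisfies both guarantees. It is assembled from four other results,
which compose a controller with a plant, two controllers, two plants, and
several controllers with a plant. The first two are inductions with eight cases
each, and the third uses differential ghosts.

This paper replaces that chain by one observation: \emph{if each plant has its
own clock, then running the plants together for time $r$ has the same effect as
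running each for time $r$ in turn}. A run of the composed system is therefore a
sequence of steps of isolated components. Such steps are exactly what the
hypotheses talk about, so there is one case to check.

We do not prove the theorem word for word as printed, because that statement has
counterexamples (Prop.~\ref{prop:counter}). We keep the composed system and the
conclusion, and correct the hypotheses as follows.
\begin{description}
\item[(R1)] Contracts are \emph{inductive}, with each plant allowed to run up to
its controllability bound. A reactivity bound that composition changes is absent
from the assumptions, as it is in~\cite{LMBT} from the control code, the
guarantees and the composition invariant.
\item[(R2)] Controllability is counted from the last control action, rather than
from time $0$.
\item[(R3)] Non-interference concerns whole programs, including their evolution
domains, clocks and timestamps. In particular, different plants are verified
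with different copies of the clock.
\end{description}
The proofs in~\cite{LMBT} already rely on (R1) and (R2), while (R3) closes a gap
in them. In other respects we assume less: the induction step of a contract may
use the composition invariant, and controllers may share outputs.

Sec.~\ref{sec:dl} fixes notation, and Sec.~\ref{sec:ccs} defines components and
contracts. The whole proof is in Secs.~\ref{sec:plants} and~\ref{sec:mccs}.
Sec.~\ref{sec:printed}, which the proof does not use, justifies the corrections.
Statement numbers of~\cite{LMBT} refer to its arXiv version.

\section{Differential Dynamic Logic}
\label{sec:dl}

We need only the semantics of $\dL$~\cite{Platzer17}. A state assigns a real
number to each variable, and a hybrid program denotes a set of \emph{steps} from
states to states. The assignment $x:=\theta$ updates $x$. The test $?\phi$ keeps
the state if $\phi$ holds and has no step otherwise. The programs $\alpha;\beta$,
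$\alpha\cup\beta$ and $\alpha^*$ denote relational composition, union and
reflexive transitive closure.

A \emph{solution} of the ODE system $\ode{x'=\theta}{H}$, where $x$ is a vector
of variables, is a map $f$ from an interval $[0,r]$, $r\geq0$, to states, along
which $x$ has derivative $\theta$, all other variables are constant, and $H$
holds. It gives a step from $f(0)$ to $f(r)$. The formula $[\alpha]\phi$ holds in
a state if every step of $\alpha$ from that state ends in a state satisfying
$\phi$. A formula is \emph{valid} if it holds in all states.

We write $\FV$ and $\BV$ for free and bound variables, and
$\Var(\alpha)=\FV(\alpha)\cup\BV(\alpha)$. We use two basic
facts~\cite{Platzer17}: a step of $\alpha$ changes only variables in
$\BV(\alpha)$, and the value of a term or formula depends only on its free
variables.

\section{Computer-Controlled Systems}
\label{sec:ccs}

This section restates the framework of~\cite{LMBT} with (R1)--(R3) built in, and
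with one notion of component for controllers, plants and MCCS alike.

\subsection{Modeling CCS}

Time bounds are \emph{constants}, that is, numbers or variables that no program
writes.

\begin{definition}[Controller and Plant]
A \emph{reactive controller} with clock $t$, timestamp $\tau$ and bound $d$ is a
program
\[
  ?t\leq\tau+d;\ \ctrl;\ \tau:=t
\]
whose discrete \emph{body} $\ctrl$ writes no clock or timestamp. A
\emph{multi-choice controller} $\Ctrl(d)$ is a finite union of reactive
controllers with bound $d$. A \emph{plant} with clock $t$ is an ODE system
\[
  \Plant(d)\doteq
  \ode{x'=\theta,\ t'=1}{H\land\textstyle\bigwedge_i t\leq\tau_i+d},
\]
where $x'=\theta$ mentions no clock or timestamp. The $\tau_i$ are the timestamps
of the controllers that regulate the plant, and these controllers use its clock.
A plant without controllers has the number $0$ as its only timestamp.
\end{definition}

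\begin{definition}[Component]
A \emph{component} with reactivity $\delta_k$ and controllability $\Delta_k$ is a
program
\[
  \alpha_k\doteq\Ctrl_k(\delta_k)\cup\Plant_k(\Delta_k),
\]
in which either part may be absent. If both are present, the corresponding
\emph{MCCS} is $(\Ctrl_k(\delta_k)\cup\Plant_k(\delta_k))^*$.
\end{definition}

\begin{example}[Water tank]
\label{ex:tank}
The running example of~\cite{LMBT} has two components. The plant has equation
$\wl'=\fin-0.75$, domain $\wl\geq0$ and controllability $0.2$. The controller has
reactivity $0.05$ and body
\[
  \wlm:=\wl;\ \bigl((?\wlm\geq6.5;\ \fin:=0)\cup(?\wlm\leq3.5;\ \fin:=1)\bigr).
\]
\end{example}

\subsection{Modular Verification of CCS}

Fix components $\alpha_1,\dots,\alpha_n$. Each has an assumption $A_k$, a
guarantee $G_k$ and an initial condition $\Init_k$. The \emph{environment} $\Env$
is a formula about constants.

\begin{definition}[Contracts]
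The contract $(A_k,G_k)$ of $\alpha_k$ is \emph{inductive} relative to a formula
$J$ if $\Env\land A_k\land\Init_k\to G_k$ and
\begin{equation}\label{eq:ind}
  J\land A_k\land G_k\to[\alpha_k](A_k\land G_k)
\end{equation}
are valid. The formula $J$ is a \emph{composition invariant} if
$(\bigwedge_k\Init_k)\to J$ is valid and so is, for every $k$,
\begin{equation}\label{eq:inv}
  J\to[\alpha_k]J.
\end{equation}
The contracts are \emph{compatible} if the following is valid for all $l\neq k$:
\begin{equation}\label{eq:compat}
  A_l\to[\alpha_k](G_k\land J\to A_l).
\end{equation}
\end{definition}

\begin{definition}[Non-interference]
\label{def:ni}
The components are \emph{non-interfering} if, for all $l\neq k$,
\[
  \BV(\alpha_k)\cap\FV(G_l)=\emptyset
  \qquad\text{and}\qquad
  \BV(\Plant_k)\cap\Var(\Plant_l)=\emptyset,
\]
where the second condition applies when both plants are present.
\end{definition}

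The components can still interact. Controllers may read any plant and write its
inputs, and the $A_k$ and $J$ may relate the variables of all components.

\section{Parallel Composition}
\label{sec:par}

\subsection{Parallel Composition of Plants}
\label{sec:plants}

For ODE systems $P_k=\ode{x_k'=\theta_k}{Q_k}$, let
\[
  P_1\otimes\dots\otimes P_m\doteq
  \ode{x_1'=\theta_1,\dots,x_m'=\theta_m}{Q_1\land\dots\land Q_m}.
\]

\begin{lemma}[Serialization]
\label{lem:serial}
If $\BV(P_k)\cap\Var(P_l)=\emptyset$ for all $l\neq k$, then every step of
$P_1\otimes\dots\otimes P_m$ is a step of $P_1;\dots;P_m$.
\end{lemma}

\begin{proof}
Let $f$ be a joint solution on $[0,r]$. Only the variables $x_1,\dots,x_m$ change
along it, so we write $f(s)=(x_1(s),\dots,x_m(s))$. Put
\[
  f_k(s)=\bigl(x_1(r),\dots,x_{k-1}(r),\ x_k(s),\ x_{k+1}(0),\dots,x_m(0)\bigr).
\]
Only $x_k$ changes along $f_k$, and $f_k(s)$ agrees with $f(s)$ on $\Var(P_k)$.
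Hence $f_k$ is a solution of $P_k$. Finally, $f_1(0)=f(0)$, $f_k(r)=f_{k+1}(0)$
for $k<m$, and $f_m(r)=f(r)$.
\qed
\end{proof}

\subsection{Parallel Composition of Multi Computer-Controlled Systems}
\label{sec:mccs}

\paragraph{Modeling.}
Composition replaces the individual bounds by a common one.

\begin{definition}[Parallel Composition]
The \emph{parallel composition} of $\alpha_1,\dots,\alpha_n$ with bound $\delta$
is
\[
  \Sys\doteq\Bigl(\ \bigcup_k\Ctrl_k(\delta)\ \cup\
  \bigotimes_k\Plant_k(\delta)\Bigr)^*,
\]
with absent parts left out. The bound $\delta$ is \emph{admissible} if
\begin{itemize}
\item $\Env$ implies $\delta\leq\Delta_k$ for every plant, and
\item every $\delta_k$ is either $\delta$ itself, or a variable that occurs in
the formulas \eqref{eq:ind}--\eqref{eq:compat} for $\alpha_k$ only as the bound
in the controller guards.
\end{itemize}
\end{definition}

For two MCCS, $\delta$ is the cost $\mathcal{C}(\delta_1,\delta_2)$, which is the
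maximum or the sum of the reactivities. Reading both clocks as the global time
$t$ then turns $\Sys$ into the program $\alpha\otimes\beta$
of~\cite[Def.~13]{LMBT}.

\paragraph{Modular verification.}
We can now prove the composition theorem.

\begin{theorem}[Safe Composition]
\label{thm:main}
Let $\alpha_1,\dots,\alpha_n$ be non-interfering components with composition
invariant $J$, let their contracts be compatible and inductive relative to $J$,
and let $\delta$ be admissible. Then
\[
  \Env\land\bigwedge_k(A_k\land\Init_k)\ \to\ [\Sys]\bigwedge_k G_k
\]
is valid. It stays valid when all clocks are read as one global clock $t$.
\end{theorem}

\begin{proof}
Valid formulas hold for all values of their variables. By admissibility, we may
therefore put $\delta$ for $\delta_k$ in the guards of $\alpha_k$ and keep
\eqref{eq:ind}--\eqref{eq:compat} valid. The formula
\[
  I\doteq\Env\land J\land\bigwedge_k(A_k\land G_k)
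\]
holds initially and implies the guarantees, so it suffices to show that $\Sys$
preserves it.

Consider a step of some $\alpha_k$ from a state satisfying $I$. Afterwards,
$A_k\land G_k$ holds by~\eqref{eq:ind} and $J$ holds by~\eqref{eq:inv}. Hence
every other $A_l$ holds by~\eqref{eq:compat}. The free variables of $\Env$ and of
every other $G_l$ are unchanged. So each $\alpha_k$ preserves $I$.

Every controller step of $\Sys$ is a step of some $\alpha_k$. By
Lemma~\ref{lem:serial}, every continuous step of $\Sys$ is a sequence of steps of
the plants $\Plant_k(\delta)$, and these are steps of the $\alpha_k$ because
$\delta\leq\Delta_k$. So $\Sys$ preserves $I$.

Finally, all clocks advance at the same rate and no controller writes them. A run
with one global clock $t$ thus becomes a run of $\Sys$ when the value of $t$ is
copied into every clock.
\qed
\end{proof}

Tab.~\ref{tab:instances} lists the five composition results of~\cite{LMBT}. Under
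(R1)--(R3), each is an instance of Thm.~\ref{thm:main}. If the controllers and
plants of two MCCS carry separate contracts, one takes $n=4$ in the last row.

\begin{table}[htbp]
\centering
\caption{Instances of Thm.~\ref{thm:main} with $n=2$}
\label{tab:instances}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
Result in~\cite{LMBT} & Components & Bound $\delta$\\\hline
Thm.~1 & reactive controller, plant & $\delta_1$\\
Thm.~2 & two multi-choice controllers & $\mathcal{C}(\delta_1,\delta_2)$\\
Thm.~3 & two plants & $\min(\Delta_1,\Delta_2)$\\
Cor.~1 & multi-choice controller, plant & $\delta_1$\\
Thm.~4 & two MCCS & $\mathcal{C}(\delta_1,\delta_2)$
\end{tabular}
\end{table}

\begin{example}[Safe composition of water tanks]
For Example~\ref{ex:tank}, the guarantees and composition invariant
of~\cite{LMBT} are equivalent to
\begin{align*}
  G_{\ctrl}&\doteq(\fin=1\land\wlm<6.5)\lor(\fin=0\land\wlm>3.5),\\
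  G_{\wl}&\doteq 3\leq\wl\leq7,\\
  J&\doteq \wl=\wlm+(\fin-0.75)(t-\tau).
\end{align*}
Each component assumes the guarantee of the other, which gives~\eqref{eq:compat}.
Let the initial conditions state both guarantees, $\wl=\wlm$ and $t=\tau=0$. The
controller establishes $G_{\ctrl}$ and $J$ and does not write $\wl$. The plant
preserves $G_{\ctrl}$ and $J$. If $\fin=1$, the level rises, and $J$ keeps it
below $6.5+0.25\cdot0.2$. If $\fin=0$, it falls, and stays above
$3.5-0.75\cdot0.2$. This proves \eqref{eq:ind} and~\eqref{eq:inv} for any
reactivity, so Thm.~\ref{thm:main} applies when $\delta\leq0.2$. It also applies
to four disjoint copies on one processor, with $\delta=4\cdot0.05$ and the
conjunction of the four invariants. Note that \eqref{eq:ind} needs the antecedent
$J$ here, as the state $\wl=7$, $\wlm=3$, $\fin=1$ shows.
\end{example}

\subsection{Comparison with the Printed Hypotheses}
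\label{sec:printed}

\paragraph{Contracts.}
In~\cite{LMBT}, a component $\alpha$ satisfies its contract if
$\Env\land A\land\Init\to[\alpha^*]G$ is valid. The proofs there invoke instead
the induction step $A\land G\to[\alpha](A\land G)$, with plants taken at bound
$\Delta$; see Case~6 of Thm.~1 and Cases~1 and~6 of Thm.~2. That step
implies~\eqref{eq:ind}. The last two cases also transfer it to a new reactivity,
which needs the second sentence of (R1).

\paragraph{Non-interference.}
No separate definition is given for MCCS in~\cite{LMBT}. We take it to mean
Defs.~5, 9 and~10 there, applied to the parts, with the interchanged indices of
Def.~9 put right. Def.~\ref{def:ni} extends these conditions to domains, clocks
and timestamps. Private clocks change nothing if there is only one plant. For two
MCCS whose assumptions and composition invariant do not mention the clock, they
only rename a variable in \eqref{eq:ind}--\eqref{eq:compat}.

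\paragraph{Time.}
The isolated plant of~\cite[Def.~3]{LMBT} is
\begin{equation}\label{eq:printed}
  \ode{x'=\theta,\ t'=1}{H\land 0\leq t\leq\Delta}.
\end{equation}
The proof of~\cite[Thm.~1]{LMBT} treats the composed plant, whose bound is
$t\leq\tau+\delta$, as a refinement of it. This presumes that $\Delta$ is counted
from $\tau$, which is (R2). For specifications that do not refer to absolute
time, proofs about~\eqref{eq:printed} can be reused.

\begin{proposition}[Relative Time]
Consider a plant regulated by at least one controller. Suppose that $H$, $J$ and
all contracts mention its clock $t$ and timestamps $\tau_i$ only through the
differences $t-\tau_i$, if at all. If \eqref{eq:ind}--\eqref{eq:compat} are valid
for the program~\eqref{eq:printed}, then they are valid for $\Plant(\Delta)$ with
$\bigwedge_i\tau_i\leq t$ added to its domain.
\end{proposition}

\begin{proof}
A solution within $\tau_i\leq t\leq\tau_i+\Delta$ lasts at most $\Delta$. Subtract
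the initial value of $t$ from $t$ and from every $\tau_i$. This gives a solution
of~\eqref{eq:printed} and does not affect the truth of $H$, $J$ or the contracts.
\qed
\end{proof}

The added constraint removes no run of the composed system that starts with
$\tau_i=t$, as runs do in~\cite{LMBT}.

\begin{proposition}[Need for the Corrections]
\label{prop:counter}
Theorem~4 of~\cite{LMBT} is false with the printed definitions. Moreover,
Thm.~\ref{thm:main} fails if any one of (R1)--(R3) is undone.
\end{proposition}

\begin{proof}
Start from two MCCS with plants $x'=1$ and $y'=1$, and one controller each, with
body $?\top$. All domains $H_k$, assumptions, guarantees and $J$ are $\top$. Take
$\Delta_1=\Delta_2=2$, and let $\Env$ state $\delta_1=\delta_2=1$ and
$\delta=\delta_1+\delta_2$. Each $\Init_k$ sets all other variables to $0$. Each
variant below meets the hypotheses of Thm.~\ref{thm:main} except as named, and
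violates $G_1$.
\begin{enumerate}
\item \emph{A contract that is not inductive (R1).} Let the first plant be
$x'=u$, the second body $u:=1$, and $G_1\doteq(x=0)$. In isolation, the first
system keeps $u=x=0$, and so does its plant. All printed hypotheses
of~\cite[Thm.~4]{LMBT} hold. Running the second controller and then evolving for
time $1$ gives $x=1$.
\item \emph{Reactivity in an assumption (R1).} Let $A_1\doteq(\delta_1=1)$ and
$G_1\doteq(z\leq1)$, and let the first body be $z:=t_1-\tau_1$. The guard makes
this contract inductive. Evolving for time $2$ and then running the first
controller gives $z=2$.
\item \emph{Controllability counted from $0$ (R2).} The guarantee
$G_1\doteq(x=t_1\land x\leq2)$ is inductive under the bound $t_1\leq2$. Evolving
for time $2$, running both controllers and evolving for time $1$ gives $x=3$.
\item \emph{A domain that reads another plant (R3).} Let $H_1\doteq(x=y)$ and
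$G_1\doteq(x=0)$. In isolation $y$ is constant, so the first plant has only
solutions of duration $0$, and $G_1$ is inductive. Together the plants reach
$x=y=1$.
\item \emph{A shared clock (R3).} Verify both systems with the same clock $t$. Let
$A_1\doteq(x+y=t)$ and $G_1\doteq(z=0)$, and let the first body be $z:=x+y-t$.
Each plant alone preserves $A_1$, so the contracts are inductive and compatible.
Together the plants reach $x=y=t=1$, and the first controller then sets $z=1$.
\qed
\end{enumerate}
\end{proof}

\section{Related Work}

The framework, the statement and the water tank are due to Lunel, Mitsch, Boyer
and Talpin~\cite{LMBT}, who build on the composition operator and semantic
composition theorem of Lunel, Boyer and Talpin~\cite{LBT}. The invariant $I$ and
the reasons why one component preserves it also come from~\cite{LMBT}, and are
close to the interference freedom of Owicki and Gries~\cite{OG}. What we add is
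the reduction of the composed system to isolated steps, together with the
corrections. The ghost argument of~\cite[Thm.~3]{LMBT} discards the other plant.
It therefore does not handle assumptions or invariants that mention both plants,
and the axiom it quotes needs the discarded equations to be linear.
Lemma~\ref{lem:serial} keeps both plants and has neither limitation.

That decoupled flows can be run one after another is elementary, and we claim no
novelty for it. Giving each component its own time is the idea behind the
local-time semantics of timed automata of Bengtsson et al.~\cite{BJLY} and the
shallow synchronization of hybrid automata of Bu et al.~\cite{BCLMT}, where it
serves to make model checking cheaper.

Within $\dL$, M\"uller et al.~\cite{MMRSP} compose contracts of components of
shape $(\ctrl;\mathit{plant})^*$ by tactics. Brieger, Mitsch and
Platzer~\cite{BMP} extend the logic with channels and a native parallel operator,
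and transfer properties of one component to the composition by a parallel
injection axiom. Both use composition operators different from the one considered
here.

\section{Conclusion}

With private clocks, the parallel composition of non-interfering components
reaches only states that their interleaving reaches. Under (R1)--(R3), the five
composition results of~\cite{LMBT} therefore reduce to the fact that each
component preserves one invariant. Our proof is semantic: it establishes
validity, but does not supply the derivation in the $\dL$ calculus
that~\cite{LMBT} aims at for use in tactics. Deriving Lemma~\ref{lem:serial} in
that calculus would be the main step towards such a tactic.

\end{document}
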